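\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cim}{\mathrm{CIM}}
\newcommand{\dags}{\mathfrak{G}_{n,2}}
\newcommand{\pa}{\mathrm{pa}}

\title{Short Proofs for Facets of Degree-Bounded Characteristic Imset Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

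\begin{abstract}
The polytope $\cim_{n,2}$ is the convex hull of the characteristic imsets of directed acyclic graphs on $n$ nodes with at most two parents per node. Coons, Hollering and Chakrabarty Paul showed that it has a facet for each connected graph and another for each tree with no vertex of degree two. We give short, self-contained proofs of both statements. For trees, validity follows from one count along a topological order, and the facet property from one way of orienting the tree. We also recover their four remaining families of facets from a common lemma.
\end{abstract}

\maketitle

\section{Introduction}

\noindent In score-based causal discovery one searches for the directed acyclic graph (DAG) that best fits a data set. The \emph{characteristic imset} of Studen\'y, Hemmecke and Lindner \cite{SHL} turns this search into a linear program. It is a $0/1$ vector that identifies a DAG up to Markov equivalence, and the usual scores are affine functions of it. One would therefore like to know the facets of the convex hull $\cim_n$ of these vectors.

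Coons, Hollering and Chakrabarty Paul \cite{CHP} recently studied the face $\cim_{n,2}$ of $\cim_n$ spanned by the DAGs of in-degree at most two. Their main result is that two large families of inequalities define facets of it: the \emph{path inequalities} of connected graphs \cite[Theorem 4.6]{CHP} and the \emph{outer inequalities} of trees with no vertex of degree two \cite[Theorem 5.2]{CHP}. Theirs are the only proofs we know. In both cases they list imsets on the face, reduce the resulting matrix to block form, compute its rank, and apply a lifting lemma to add nodes. The outer inequality is the harder one. Its validity is proved by repeatedly rewiring a DAG, with six cases and an acyclicity check in each, and its matrix has five types of columns.

In this paper we reprove both theorems in full, with no rewiring, rank computation or lifting. There are two new steps, both for trees. For validity, we charge each term of the inequality to a vertex, so that no vertex is charged more often than it has earlier neighbors in the tree (Proposition~\ref{prop:valid}). For the facet property, we orient the tree away from a given pair or triple of vertices (Lemma~\ref{lem:orient}). This single construction determines every coefficient of a functional that is constant on the face.

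For the other inequalities, the simplification comes from a known change of coordinates. We encode a linear functional by a set function, as Cussens, Haws and Studen\'y do for score equivalent objectives \cite[Section 6]{CHS}. The path inequality then becomes one of the \emph{specific inequalities} of Studen\'y and Vomlel \cite{SV}, which Studen\'y and Haws \cite{SH} translated to characteristic imsets. The same holds for Theorem~\ref{thm:cliques}(b) below. Theorem~\ref{thm:cliques}(a) concerns the cluster inequality of Jaakkola et al.\ \cite{JSGM}, and Theorem~\ref{thm:partition} the rank two case of Studen\'y's matroid inequalities \cite{S}. These works concern unbounded in-degree, and a facet of a polytope need not cut out a facet of a given face. Our proofs use no result from them or from \cite{CHP}.

Section~\ref{sec:prelim} fixes notation and records two standard facts. Sections~\ref{sec:path} and~\ref{sec:tree} treat the path and outer inequalities. Section~\ref{sec:cliques}, which is not needed for those two theorems, treats the four other families of \cite{CHP}. Section~\ref{sec:outlook} comments on the case of four nodes and on a possible extension.

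\section{Preliminaries}\label{sec:prelim}

\subsection{Characteristic Imsets}
Let $\dags$ be the set of DAGs on $[n]$ whose parent sets $\pa(v)$ all have size at most two. The \emph{characteristic imset} $\bc_\cg$ of $\cg\in\dags$ has one coordinate for each pair and each triple $S\subseteq[n]$, namely
\[
\bc_\cg(S)=\begin{cases}1&\text{if } S\setminus\{v\}\subseteq\pa(v)\text{ for some }v\in S,\\ 0&\text{otherwise.}\end{cases}
\]
Such a vertex $v$ is unique, since it is the last element of $S$ in any topological order of $\cg$. If $S$ is a triple, the degree bound forces $S=\pa(v)\cup\{v\}$. We set
\[
\cim_{n,2}=\mathrm{conv}(\bc_\cg:\cg\in\dags)\subseteq\rr^D,\qquad D=\tbinom n2+\tbinom n3 .
\]
We abbreviate $\{i\}$, $\{i,j\}$ and $\{i,j,k\}$ to $i$, $ij$ and $ijk$.

To a linear functional $f(\bx)=\sum_R f_Rx_R$ on $\rr^D$ we attach the set function
\[
\hat f(S)=\sum_{R\subseteq S,\ |R|\ge2}f_R .
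\]
Like all set functions below, it is defined on the subsets of $[n]$ of size at most three. It vanishes when $|S|\le1$, and it determines $f$.

\begin{lemma}\label{lem:sum}
For every $\cg\in\dags$ we have
$f(\bc_\cg)=\sum_{v\in[n]}\bigl(\hat f(\pa(v)\cup v)-\hat f(\pa(v))\bigr)$.
\end{lemma}
\begin{proof}
The term of $v$ is the sum of $f_R$ over the pairs and triples with $v\in R\subseteq\pa(v)\cup v$. So $f_R$ occurs exactly once if $\bc_\cg(R)=1$, and not at all otherwise.
\end{proof}

\subsection{Recognizing Facets}
Suppose that $\ell(\bx)\le\beta$ is valid on $\cim_{n,2}$. Call $\cg\in\dags$, and also its imset, \emph{tight} if $\ell(\bc_\cg)=\beta$. We use the usual indirect test for facets, which also appears in the proof of \cite[Theorem 6.6]{CHP}.

\begin{lemma}\label{lem:facet}
Suppose that some but not all DAGs in $\dags$ are tight, and that every linear functional that is constant on the tight imsets is a multiple of $\ell$. Then $\ell(\bx)\le\beta$ defines a facet.
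\end{lemma}
\begin{proof}
The differences of tight imsets span a subspace whose annihilator is the line $\rr\ell$. The face therefore has dimension $D-1$, and it is a proper face of a polytope in $\rr^D$.
\end{proof}

\section{The Facet of a Connected Graph}\label{sec:path}

\noindent In this section we treat the path inequality. For an undirected graph $G$ with vertices in $[n]$, let $\Delta(G)$ and $\Pi(G)$ be the sets of triples that contain exactly three and exactly two edges of $G$, respectively. Put
\[
\ell_G(\bx)=-\sum_{e\in E(G)}x_e+2\sum_{S\in\Delta(G)}x_S+\sum_{S\in\Pi(G)}x_S .
\]
On a triple containing one, two or three edges, $\hat\ell_G$ takes the value $-1$, $-2+1$ or $-3+2$. Hence
\begin{equation}\label{eq:pathhat}
\hat\ell_G(S)=\begin{cases}-1&\text{if $S$ contains an edge of $G$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[{\cite[Theorem 4.6]{CHP}}]\label{thm:path}
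If $2\le m\le n$ and $G$ is a connected graph on $[m]$, then the path inequality $\ell_G(\bx)\le0$ defines a facet of $\cim_{n,2}$.
\end{theorem}
\begin{proof}
\textbf{Validity:} By \eqref{eq:pathhat}, $\hat\ell_G$ is nonincreasing under inclusion. So every term in Lemma~\ref{lem:sum} is at most $0$.

\textbf{Facet-defining:} The empty DAG is tight, and a single arc along an edge of $G$ is not. Let $f$ be constant, and hence zero, on the tight imsets. If $\hat\ell_G(P\cup v)=\hat\ell_G(P)$, where $v\notin P$ and $|P|\le2$, then the DAG consisting of the arcs from $P$ to $v$ is tight. Lemma~\ref{lem:sum} then gives $\hat f(P\cup v)=\hat f(P)$.

Adding one vertex at a time, we find that $\hat f(S)=0$ if $S$ contains no edge, and that $\hat f(S)=\hat f(e)$ if $S$ contains the edge $e$. Two edges with a common vertex lie in one triple, so $\hat f$ agrees on them. As $G$ is connected, $\hat f$ agrees on all edges. Thus $\hat f$ is a multiple of \eqref{eq:pathhat}, and Lemma~\ref{lem:facet} applies.
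\end{proof}

\section{The Facet of a Tree}\label{sec:tree}

\noindent Let $T$ be a tree on $[m]$, where $2\le m\le n$. We regard $m+1,\dots,n$ as isolated vertices added to $T$. In this section, \emph{neighbor} always refers to $T$.

\begin{definition}
Let $\Nb$ be the set of triples whose three vertices have a common neighbor, called the \emph{center} of the triple. The \emph{outer inequality} of $T$ is
\begin{equation}\label{eq:outer}
\ell(\bx):=\sum_{e\in E(T)}x_e+\sum_{S\in\Nb}x_S\le m-1 .
\end{equation}
\end{definition}

Since $T$ has no cycle, a triple in $\Nb$ has only one center and contains no edge of $T$.

\begin{theorem}[{\cite[Theorem 5.2]{CHP}}]\label{thm:outer}
If no vertex of $T$ has degree two, then \eqref{eq:outer} defines a facet of $\cim_{n,2}$.
\end{theorem}

\subsection{Validity}
This part needs no assumption on the degrees.

\begin{proposition}\label{prop:valid}
Every $\cg\in\dags$ satisfies $\ell(\bc_\cg)\le m-1$.
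\end{proposition}
\begin{proof}
Fix a topological order of $\cg$, and let $d(v)$ be the number of neighbors of $v$ that precede $v$. Then $\sum_v d(v)=m-1$. The number $\ell(\bc_\cg)$ counts the sets $S\in E(T)\cup\Nb$ with $\bc_\cg(S)=1$. Charge each such edge to its later endpoint, and each such triple to the last among its three vertices and its center. It suffices to show that at most $d(v)$ sets are charged to any vertex $v$.

Consider first the sets charged to $v$ that contain $v$. They have $v$ as their last element, so they lie in $\pa(v)\cup v$. If they are all edges, they join $v$ to distinct parents, each of which is an earlier neighbor. If one is a triple, then it equals $\pa(v)\cup v$ and contains no edge of $T$, so it is the only one; moreover $d(v)\ge1$, because its center precedes $v$. Either way there are at most $\min(d(v),2)$ of these sets.

The other sets charged to $v$ are triples of earlier neighbors of $v$. Such a triple equals $\pa(u)\cup u$ for its last element $u$, so it is determined by $u$. Since $u$ cannot be one of the first two neighbors of $v$, there are at most $\max(d(v)-2,0)$ of these sets. The two bounds add up to $d(v)$.
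\end{proof}

\subsection{Facet-defining}
To isolate the coordinate $x_S$, we orient $T$ away from $S$.

\begin{lemma}\label{lem:orient}
Let $S\subseteq[n]$ be a pair or a triple. The edges of $T$ not contained in $S$ have an orientation $\co_S$ in which no arc enters $S$ and every vertex has at most two parents, with one exception: if $S\in\Nb$, its center has parent set $S$.
\end{lemma}
\begin{proof}
Direct the edges with exactly one end in $S$ away from $S$. Let $K$ be a component of $T-S$. Since $T$ has no cycle, each vertex of $S$ sends at most one arc to $K$, so at most three arcs enter $K$. Root $K$ at a vertex that receives the largest number of them, and direct the edges of $K$ away from the root. Any other vertex of $K$ has one parent in $K$ and at most one in $S$. The parents of the root all lie in $S$, and there are three of them exactly when the root is the center of $S$.
\end{proof}

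\begin{example}
Let $T$ have the edges $13,23,34,45,46$, and let $S=125$. The only component of $T-S$ is the path on $3,4,6$. The arcs entering it are $1\to3$, $2\to3$ and $5\to4$. So its root is $3$, and $\co_S$ is completed by $3\to4\to6$.
\end{example}

The digraph $\co_S$ is an oriented forest in which no arc enters $S$. It therefore stays acyclic when we add any DAG on the vertex set $S$.

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
By Proposition~\ref{prop:valid}, the inequality is valid, and so every DAG in $\dags$ that contains all edges of $T$, in either direction, is tight. The empty DAG is not tight. Let $f$ be constant on the tight imsets.

\emph{Step 1: $f_S=0$ for $S\notin E(T)\cup\Nb$.} If $S=ij$, compare $\co_S+(i\to j)$ with $\co_S$. If $S$ is a triple, write $S=ijv$ with $ij\notin E(T)$, and compare
\[
\co_S+(i\to v\leftarrow j)\qquad\text{with}\qquad\co_S+(i\to v\to j).
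\]
In each case both DAGs lie in $\dags$ and contain all edges of $T$, so they are tight. Their imsets differ in the coordinate $S$ and nowhere else. Hence $f_S=0$.

\emph{Step 2: $f_S=f_{vw}$ if $S=ijv\in\Nb$ has center $w$.} The DAG
\[
\co_S-(v\to w)+(i\to v\leftarrow j)
\]
lies in $\dags$. Its imset equals $1$ on $S$ and on the $m-2$ edges of $T$ other than $vw$. By validity it is tight, and it vanishes on the rest of $E(T)\cup\Nb$. By Step 1, $f$ takes the value $\sum_{e\in E(T)}f_e-f_{vw}+f_S$ on it. Directing $T$ away from a root gives a tight DAG on which $f$ takes the value $\sum_{e\in E(T)}f_e$. Hence $f_S=f_{vw}$.

Now let $vw$ and $v'w$ be distinct edges of $T$. Since $w$ does not have degree two, $v$ and $v'$ lie in a triple $S$ with center $w$, and Step 2 gives $f_{vw}=f_S=f_{v'w}$. As the tree is connected, all its edges have the same coefficient, and by Step 2 so do all triples in $\Nb$. Together with Step 1, this shows that $f$ is a multiple of $\ell$, and Lemma~\ref{lem:facet} applies.
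\end{proof}

\begin{remark}
The DAG in Step 2 is the one labeled (C5) in \cite[Section 5.2]{CHP}, and the degree condition is used there in the same way. Step 1 replaces the constructions (C2)--(C4) and the triangular elimination that follows them.
\end{remark}

\section{Facets from Cliques and Disconnected Graphs}\label{sec:cliques}

\noindent We now adapt Section~\ref{sec:path} to the four families in \cite[Section 6]{CHP}. In each of them, the functional $\ell$ will satisfy
\begin{equation}\label{eq:h}
\hat\ell(S)=\sum_{v\in S}h(v)-h(S)
\end{equation}
for a nondecreasing set function $h$ with $h(\emptyset)=0$. Define the \emph{cost} of a vertex $v$ in a DAG to be $h(\pa(v)\cup v)-h(\pa(v))$, which is nonnegative. By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:cost}
\ell(\bc_\cg)=\sum_{v\in[n]}h(v)-(\text{total cost of }\cg).
\end{equation}

\begin{lemma}\label{lem:sink}
Suppose that $\ell$ satisfies \eqref{eq:h}, that $\ell(\bx)\le\beta$ is valid, and that each vertex is a sink of some tight DAG. If $f$ is constant on the tight imsets, then $\hat f(S)=\sum_{v\in S}g(v)-g(S)$ for a set function $g$ with $g(\emptyset)=0$ and
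\begin{equation}\label{eq:g}
g(A)=g(B)\quad\text{whenever $A\subseteq B$ and $h(A)=h(B)$.}
\end{equation}
\end{lemma}
\begin{proof}
Fix a tight DAG with sink $v$, and replace the parent set of $v$ by any $P\not\ni v$ with $|P|\le2$ and $h(P\cup v)=h(P)$. This creates no cycle and does not raise the total cost, so the new DAG is tight. By Lemma~\ref{lem:sum}, $\hat f(P\cup v)-\hat f(P)$ has the same value $\gamma_v$ for all such $P$; if there is no such $P$, let $\gamma_v=0$. Put $g(S)=\sum_{v\in S}\gamma_v-\hat f(S)$. Then $g(v)=\gamma_v$, and $g(P\cup v)=g(P)$ whenever $h(P\cup v)=h(P)$. Since $h$ is nondecreasing, \eqref{eq:g} follows by adding one vertex at a time.
\end{proof}

To apply Lemma~\ref{lem:facet}, it remains to show that $g$ is a multiple of $h$, for then $f$ is a multiple of $\ell$. The right-hand sides below are positive, so the empty DAG is never tight. For $U\subseteq[n]$ let
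\[
\kappa_U(\bx)=\sum_{ij\subseteq U}x_{ij}-\sum_{ijk\subseteq U}x_{ijk},\qquad\text{so that}\qquad\hat\kappa_U(S)=\max(|S\cap U|-1,0).
\]

\begin{theorem}\label{thm:cliques}
Let $\emptyset\ne U\subseteq[n]$.
\begin{enumerate}
\item[(a)] If $|U|\ge2$, then $\kappa_U(\bx)\le|U|-1$ defines a facet of $\cim_{n,2}$.
\item[(b)] Let $G$ be a graph with vertices in $[n]\setminus U$ and at least one edge, such that no vertex lies on all edges. Then the following inequality defines a facet of $\cim_{n,2}$:
\[
\ell_G(\bx)+\kappa_U(\bx)+\sum_{ij\in E(G),\ u\in U}x_{iju}\le|U| .
\]
\end{enumerate}
\end{theorem}

Part (a) is \cite[Theorem 6.3]{CHP}. Part (b) contains \cite[Proposition 6.5]{CHP}, where $|U|=1$ and $G$ is connected and has a triangle. It also contains \cite[Theorem 6.7]{CHP}, where $G$ is complete on at least three vertices.

\begin{proof}
In (a), let $G$ have no edges. Put $h(S)=1$ if $S$ meets $U$ or contains an edge of $G$, and $h(S)=0$ otherwise. Let $\ell$ be the left-hand side. If $S$ misses $U$, then $\hat\ell(S)=-h(S)$ by \eqref{eq:pathhat}. If $S$ meets $U$, the contributions of $\ell_G$ and of the variables $x_{iju}$ cancel, so $\hat\ell(S)=|S\cap U|-1$. Thus \eqref{eq:h} holds, and $\sum_vh(v)=|U|$.

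\textbf{Validity:} Part (b) is immediate from \eqref{eq:cost}. In (a), the first vertex of $U$ in a topological order has cost $1$.

\textbf{Facet-defining:} Let $Q$ be a single vertex of $U$ in (a), and an edge of $G$ in (b). Make the vertices of $Q$ sources, and give every other vertex the parent set $Q$. This DAG is tight, and the vertices outside $Q$ are sinks. Each vertex is avoided by some choice of $Q$, so Lemma~\ref{lem:sink} applies. By \eqref{eq:g}, $g(S)=g(\emptyset)=0$ if $h(S)=0$. Fix $u\in U$. If $h(S)=1$, then $S$ contains a set $A$ with $|A|\le2$ and $h(A)=1$, and so $g(S)=g(A)=g(A\cup u)=g(u)$. Hence $g=g(u)\,h$.
\end{proof}

The last family, \cite[Theorem 6.6]{CHP}, is the case of the next theorem in which all parts but one are single vertices.

\begin{theorem}\label{thm:partition}
Let $W\subseteq[n]$ be partitioned into nonempty parts $W_1,\dots,W_t$ with $t\ge3$, and let $\mathcal T$ be the set of triples that meet three parts. Then the following inequality defines a facet of $\cim_{n,2}$:
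\[
\sum_{s=1}^t\kappa_{W_s}(\bx)+\sum_{S\in\mathcal T}x_S\le|W|-2 .
\]
\end{theorem}
\begin{proof}
If $S$ meets exactly $r$ parts, put $h(S)=\min(r,2)$. Since $\sum_s\hat\kappa_{W_s}(S)=|S\cap W|-r$, the left-hand side satisfies \eqref{eq:h}, and $\sum_vh(v)=|W|$.

\textbf{Validity:} In a topological order, the first vertex $a$ of $W$ has cost $1$. So does the first vertex of $W$ outside the part of $a$.

\textbf{Facet-defining:} For $a$ and $b$ in different parts, make $a$ and $b$ sources and give every other vertex the parent set $ab$. This DAG is tight. Since $t\ge3$, each vertex is a sink of such a DAG, so Lemma~\ref{lem:sink} applies. The DAG stays tight when we add $a\to b$. Thus $f_{ab}=0$, that is, $g(ab)=g(a)+g(b)$.

Given any distinct $a,b\in W$, choose $c$ in a part containing neither. By \eqref{eq:g} we have $g(ac)=g(abc)=g(bc)$, and so $g(a)=g(b)$. Call this common value $\lambda$. Every set $S$ of size at most three has a subset $A$ consisting of $h(S)$ vertices from different parts, and then $g(S)=g(A)=\lambda h(S)$.
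\end{proof}

\section{Outlook}\label{sec:outlook}

For $n=4$, up to relabeling the vertices, Theorems~\ref{thm:path} and~\ref{thm:outer} give $60$ and $10$ facets, and Theorems~\ref{thm:cliques} and~\ref{thm:partition} add $9$ and $11$ more. With the four facets $x_{ijk}\ge0$ this makes $94$, which is the total number reported in \cite[Example 3.9]{CHP}. The completeness of the list for four nodes rests on that computed number, which we have not derived independently.

The proof of Proposition~\ref{prop:valid} uses only that $T$ has no triangle. So the outer inequality, with right-hand side $|E(T)|$, is valid for every triangle-free graph: one chooses any common neighbor as the center of each triple. Lemma~\ref{lem:orient}, on the other hand, uses that $T$ has no cycle at all. It would be interesting to know for which triangle-free graphs the inequality defines a facet.

\end{document}
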